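\documentclass[11pt,a4paper]{article}

\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\setlist{itemsep=1pt,topsep=3pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\BR}{\mathrm{BR}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Rat}{\mathcal{R}}
\newcommand{\RatB}{\mathcal{R}^{\beta}}
\newcommand{\PPAD}{\mathsf{PPAD}}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\EOL}{\textsc{End-of-Line}}

\title{\textbf{Who Imitates Whom:\\ A Short Proof That One Observation Link\\ Makes Exact Search $\PPAD$-Hard}}
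\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
FayazBakhsh and Fazli proved that, on every fixed observation network with at least one edge, computing an exact network-rationalizable profile is $\PPAD$-hard. Their proof averages beliefs, distinguishes one-sided from mutual links, completes an equilibrium by linear programming, and appeals to the hardness of bimatrix Nash equilibrium. We remove all four ingredients. If the observed player is paid to imitate her observer, the first three give way to a single observation about supports, and the theorem follows from the fourth in a few lines. We then dispense with the fourth by a direct reduction from \EOL{}, through one explicit piecewise-linear map. The resulting lower bound uses nothing beyond the definition of $\PPAD$. Like the original, it covers point and belief conjectures and holds when every player has at least two actions.
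\end{abstract}

\medskip
\noindent\textbf{Keywords:} network rationalizability, imitation games, $\PPAD$, piecewise-linear fixed points.

\noindent\textbf{JEL Classification:} C63, C72, D85.

\section{Introduction}

A player who sees the strategies of only some of her opponents must guess the rest. FayazBakhsh and Fazli \cite{ff} describe who sees what by a directed network $G$, and they require every guess to be a profile that is itself predicted. This gives a set $\Rat(\Gamma,G)$ of predictions for a game $\Gamma$ when a guess is a single profile, and a set $\RatB(\Gamma,G)$ when it is a distribution over profiles. Both sets contain the Nash equilibria, so one might hope that a prediction is easier to compute than an equilibrium. The leading result of \cite{ff}, Theorem~4.2 there and Theorem~\ref{thm:main} below, is that the problem is $\PPAD$-hard as soon as $G$ has an edge.

The original proof places an arbitrary bimatrix game on that edge. Averaging the belief of the observed player shows that her strategy is one half of an equilibrium. If the link is one-sided, the other half is then recovered by linear programming. We choose the game on the edge so that the observed strategy alone contains the whole answer. This simplifies the proof at two levels.

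\begin{enumerate}[label=(\arabic*)]
  \item \textbf{Imitation replaces averaging and linear programming.} A player who wants to match her observer uses only actions that the observer might use, and these are best responses to her own strategy (Lemma~\ref{lem:imitation}). Given the hardness of bimatrix Nash equilibrium, which \cite{ff} also assumes, the theorem follows by taking two marginals (Section~\ref{sec:search}).
  \item \textbf{The hardness of Nash equilibrium need not be assumed.} The same lemma can be fed directly from \EOL{}, the problem that defines $\PPAD$ (Section~\ref{sec:eol}). This takes two further lemmas, with no Sperner colouring, grid embedding or sampling argument.
\end{enumerate}

Table~\ref{tab:summary} compares the proofs. A reader who accepts the hardness of Nash equilibrium may stop after Section~\ref{sec:search}. For completeness, Section~\ref{sec:companions} proves the two statements that accompany the theorem in \cite{ff}, neither of which we use. The results of \cite{ff} on verification in hierarchies, on cycles and on ex-post monitoring are separate, and we do not treat them.

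\begin{table}[t]
\centering
\caption{Three proofs of the lower bound in Theorem~\ref{thm:main}.}
\label{tab:summary}
\vspace{2pt}
\small
\begin{tabularx}{\textwidth}{l l >{\raggedright\arraybackslash}X l}
\toprule
\textbf{Proof} & \textbf{Hardness cited} & \textbf{Argument} & \textbf{Decoding} \\
\midrule
\cite{ff} & Bimatrix Nash & Averaging of beliefs; two kinds of link & Linear program \\
\addlinespace[2pt]
Section~\ref{sec:search} & Bimatrix Nash & Lemma~\ref{lem:imitation} & Marginals \\
\addlinespace[2pt]
Section~\ref{sec:eol} & None & Lemmas~\ref{lem:imitation}, \ref{lem:circuit} and~\ref{lem:eol} & Scaling, rounding \\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Related literature.}
\emph{Conjectures on networks.} The model belongs to the family of rationalizable conjectural equilibria of Rubinstein and Wolinsky \cite{rw}. A close predecessor is the peer-confirming equilibrium of Lipnowski and Sadler \cite{ls}, in which linked players hold correct conjectures about each other. The only earlier proof of Theorem~\ref{thm:main} that we know is the one in \cite{ff}, from which we keep the use of dummy players and the argument for membership in $\PPAD$.

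\emph{Imitation.} McLennan and Tourky \cite{mt1,mt2} matched the equilibrium strategies of an imitator with the symmetric equilibria of a symmetric game, and used this to shorten complexity proofs. Lemma~\ref{lem:imitation} is their argument, together with the observation that the imitator's belief need not be correct. The symmetrization on pairs of actions in Section~\ref{sec:search} is classical: see Brown and von Neumann \cite{bvn} for zero-sum games and Griesmer, Hoffman and Robinson \cite{ghr} for bimatrix games.

\emph{Complexity.} The class $\PPAD$ is due to Papadimitriou \cite{pap}, and the hardness of Nash equilibrium to Daskalakis, Goldberg and Papadimitriou \cite{dgp} and, for two players, Chen, Deng and Teng \cite{cdt}. Etessami and Yannakakis \cite{ey} characterized $\PPAD$ by exact fixed points of piecewise-linear circuits. The closest precedent for Section~\ref{sec:eol} is Mehta's simplified proof \cite{mehta}, which turns such circuits into symmetric games; Lemma~\ref{lem:circuit} is a variant of that step. Piecewise-linear maps and imitation games are also combined in \cite{kppy}. Mehta obtains her hard circuits from the planar problem of Chen and Deng \cite{cd}, by bit extraction and sampling. The route through \textsc{Pure-Circuit} \cite{dfhm} likewise starts from a Sperner-type problem already known to be hard. Lemma~\ref{lem:eol} replaces these stages. Hiding a path in a continuous map goes back to Hirsch, Papadimitriou and Vavasis \cite{hpv}. Storing a vertex and its successor in two registers that are updated in turn is used by Rubinstein \cite{rub}, and recalls Bennett's reversible computation \cite{ben}. Our contribution to this step is the closed formula~\eqref{eq:map} and its short analysis.

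\section{Model}\label{sec:model}

A finite game $\Gamma$ has players $N=\{1,\dots,n\}$, action sets $A_k$ and payoffs $u_k$, extended multilinearly to mixed profiles. An observation network is a loopless directed graph $G=(N,E)$, where $(i,j)\in E$ says that $i$ sees the mixed strategy of $j$. For a set $\mathcal S$ of mixed profiles, let
\[
  W_k(\sigma,\mathcal S)=\{\sigma'\in\mathcal S:\ \sigma'_k=\sigma_k,\ \text{and }\sigma'_l=\sigma_l\text{ whenever }(k,l)\in E\}.
\]

\begin{definition}[Network rationalizability \cite{ff}]\label{def:rat}
The set $\mathcal S$ is \emph{self-sustaining under belief conjectures} if each $\sigma\in\mathcal S$ and each player $k$ admit a finitely supported distribution $\mu$ on $W_k(\sigma,\mathcal S)$ for which $\sigma_k$ maximizes $\sum_{\sigma'}\mu(\sigma')\,u_k(\,\cdot\,,\sigma'_{-k})$. It is \emph{self-sustaining under point conjectures} if $\mu$ can always be a point mass. The unions of all sets of these two kinds are $\RatB(\Gamma,G)$ and $\Rat(\Gamma,G)$, respectively.
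\end{definition}

A Nash equilibrium, taken as a singleton, is self-sustaining under point conjectures. Therefore
\begin{equation}\label{eq:chain}
  \NE(\Gamma)\subseteq\Rat(\Gamma,G)\subseteq\RatB(\Gamma,G).
\end{equation}
We use freely that a mixed strategy is optimal if and only if each action in its support is.

In the search problem, $n$ and $G$ are fixed. The input is a game in normal form with rational payoffs written in binary, and the output is an exact element of the set in question. The games in our reductions are bimatrix games with dummy players added, so they have rational solutions of polynomial size.

\section{Finding a Predicted Profile}\label{sec:search}

\begin{theorem}[Hardness on every non-empty network {\cite[Theorem~4.2]{ff}}]\label{thm:main}
Fix $n\ge2$ and a network $G$ with at least one edge. Finding an element of $\Rat(\Gamma,G)$ and finding an element of $\RatB(\Gamma,G)$ are both $\PPAD$-hard, even for games in which every player has at least two actions. When $n=2$, both problems are $\PPAD$-complete.
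\end{theorem}

Fix an edge $(i,j)$. Let $C$ be a square matrix indexed by a finite set $D$ with $|D|\ge2$. The \emph{imitation game} $\Gamma_C$ has $A_i=A_j=D$ and
\[
  u_i(a)=C(a_i,a_j),\qquad u_j(a)=\mathbf 1[a_i=a_j].
\]
Every other player has two actions and payoff zero. As $n$ is fixed, $\Gamma_C$ has size polynomial in that of $C$. Call a distribution $q$ on $D$ \emph{stable for $C$} if every $a\in\supp(q)$ maximizes $(Cq)_a$.

\begin{lemma}[Imitation]\label{lem:imitation}
If $\sigma\in\RatB(\Gamma_C,G)$, then $\sigma_j$ is stable for $C$.
\end{lemma}

\begin{proof}
Let $\mathcal S\ni\sigma$ be self-sustaining, let $\mu$ be the belief of $j$ at $\sigma$, and let $a\in\supp(\sigma_j)$. An action $b$ earns her $\sum_{\sigma'}\mu(\sigma')\sigma'_i(b)$. These payoffs sum to $1$, so the optimal action $a$ earns a positive amount. Hence some $\sigma'\in\mathcal S$ has $\sigma'_j=\sigma_j$ and $\sigma'_i(a)>0$. At $\sigma'$ player $i$ sees $\sigma_j$, so her vector of expected payoffs is $C\sigma_j$. Since she uses $a$, it maximizes this vector.
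\end{proof}

The first proof of the theorem rests on the same published result as \cite{ff}: \emph{computing an exact Nash equilibrium of a rational bimatrix game is in $\PPAD$ \cite{pap} and is $\PPAD$-hard \cite{cdt}.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(U,V)$ be a bimatrix game with more than one cell. Let $D$ be its set of cells, and put
\[
  C\big((a,b),(a',b')\big)=U(a,b')+V(a',b).
\]
Take any $\sigma\in\RatB(\Gamma_C,G)$, and let $x$ and $y$ be the row and column marginals of $\sigma_j$. Then
\[
  (C\sigma_j)_{(a,b)}=(Uy)_a+(x^{\top}V)_b .
\]
By Lemma~\ref{lem:imitation}, every cell in $\supp(\sigma_j)$ maximizes this sum, and hence each of its two terms. So $(x,y)$ is a Nash equilibrium of $(U,V)$. The second inclusion in~\eqref{eq:chain} extends hardness to $\Rat$, and the first gives membership in $\PPAD$ when $n=2$.
\end{proof}

\section{Hardness from the Definition of $\PPAD$}\label{sec:eol}

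We now prove the lower bound without \cite{cdt}. An instance of \EOL{} consists of Boolean circuits $S,P:\{0,1\}^\ell\to\{0,1\}^\ell$ with $P(0)=0\neq S(0)$. A solution is a string $v$ with $P(S(v))\neq v$, or a string $w\neq0$ with $S(P(w))\neq w$. By definition, $\PPAD$ consists of the total search problems that reduce to this one in polynomial time \cite{pap,dgp}.

Write $s^+=\max\{s,0\}$ and $\clip(s)=(1-(1-s)^+)^+$, so that $\clip(s)$ is the point of $[0,1]$ nearest to $s$. A \emph{piecewise-linear circuit} is a straight-line program with real inputs, the constant $1$, and the operations $+$, $-$ and $s\mapsto s^+$. It can compute maxima and minima, since $\max\{a,b\}=a+(b-a)^+$. A point $\xi$ of a box in $\mathbb R^d$ is a \emph{rest point} of a map $F$ into $\mathbb R^d$ if, for every $k$, the coordinate $\xi_k$ is at its upper bound when $F_k(\xi)>0$ and at its lower bound when $F_k(\xi)<0$.

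\subsection{From rest points to stable distributions}

\begin{lemma}[Circuits as matrices]\label{lem:circuit}
From a piecewise-linear circuit for $F:\mathbb R^d\to\mathbb R^d$ one can compute, in polynomial time, an integer $B$ and an integer matrix $C$ indexed by $\{0,\dots,m\}$, with $m\ge d$, such that $(Bq_1,\dots,Bq_d)$ is a rest point of $F$ on $[0,1]^d$ whenever $q$ is stable for $C$.
\end{lemma}

\begin{proof}
Extend the circuit so that its last $d$ positive-part gates compute $(1-\xi_k-F_k(\xi))^+$ for $k=1,\dots,d$. Name the inputs $z_1,\dots,z_d$, and name the positive-part gates $z_{d+1},\dots,z_m$ in order of evaluation. Gate $k>d$ computes $L_k(z)^+$, where $L_k$ is an affine function of $z_1,\dots,z_{k-1}$ with integer coefficients. These have polynomially many bits, because an addition or subtraction at most doubles the largest absolute value of a coefficient so far. For $k\le d$ put $L_k(z)=1-z_{m-d+k}$. If
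\begin{equation}\label{eq:gates}
  z_k=L_k(z)^+\qquad(k=1,\dots,m),
\end{equation}
then $\xi=(z_1,\dots,z_d)$ satisfies $\xi_k=\clip(\xi_k+F_k(\xi))$ for all $k$, so it is a rest point.

Let the integer $M\ge2$ bound the sum of the absolute values of the coefficients of each $L_k$, constant term included, and let $B=M^{m+1}$. With $e_0=0$ and $e_1,\dots,e_m$ the unit vectors, set
\[
  C(0,l)=0,\qquad C(k,l)=L_k(Be_l)-B\cdot\mathbf 1[k=l]\qquad(1\le k\le m,\ 0\le l\le m).
\]
For a distribution $q$ and $z=(Bq_1,\dots,Bq_m)$, this gives $(Cq)_0=0$ and $(Cq)_k=L_k(z)-z_k$.

Suppose $q$ is stable. If $z_k>0$, then $(Cq)_k\ge(Cq)_0$, that is, $z_k\le L_k(z)$. Hence $z_k\le1$ for $k\le d$, and $z_k\le M^k$ for all $k$ by induction. So $\sum_kz_k<B$, which means $q_0>0$. The largest entry of $Cq$ is therefore $0$. Thus $L_k(z)\le z_k$ for all $k$, with equality when $z_k>0$, and this is~\eqref{eq:gates}.
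\end{proof}

\subsection{From the end of a line to rest points}

Let $(S,P)$ be an instance of \EOL{}. Replacing \textsc{and}, \textsc{or} and \textsc{not} by $\min$, $\max$ and $s\mapsto1-s$ extends $S$ and $P$ to maps of $[0,1]^\ell$ into itself. For $a,b\in[0,1]^\ell$ and $s\in\mathbb R$, define
\[
  \|a\|=\max_ka_k,\qquad
  \delta(a)=\max_k\min\{a_k,1-a_k\},\qquad
  [a,b]_s=\max\big\{a-s^+,\min\{b,a+s^+\}\big\}.
\]
Scalar operations act on vectors coordinatewise. Thus $\delta(a)$ is the sup-distance from $a$ to $\{0,1\}^\ell$, and $[a,b]_s$ moves each coordinate of $a$ towards $b$ by at most $s^+$. In particular, $[a,b]_s$ lies in $[0,1]^\ell$, equals $a$ if $s\le0$ or $a=b$, and equals $b$ if $s\ge1$.

The variables are two \emph{registers} $x,y\in[0,1]^\ell$ and a \emph{clock} $(r,t)\in[-2,2]\times[0,2]$. Put
\[
  v=\clip(3x-1),\qquad w=\clip(3y-1).
\]
If $\delta(x)\le\frac14$, then $v$ is the Boolean vector nearest to $x$, and likewise for $y$ and $w$. Define $F(x,y,r,t)=(X-x,\ Y-y,\ 4h-1,\ g)$, where
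\begin{equation}\label{eq:map}
\begin{aligned}
  X&=\big[\,[w,P(w)]_t\,,\,v\,\big]_{-r},\\
  Y&=\min\big\{\big[\,[v,S(v)]_t\,,\,w\,\big]_{r},\ 2-r\big\},\\
  h&=\max\big\{\delta(x)-r^+,\ \delta(y)-(-r)^+,\ t-\|y\|\big\},\\
  g&=\min\big\{\max\{|r|,t\}-1,\ 3\|y\|-r\big\}.
\end{aligned}
\end{equation}

The following picture motivates the formulas but is not used in the proof. The clock runs around the rectangle $[-1,1]\times[0,1]$. As it climbs the left side, $x$ holds a string $v$ while $y$ moves from $v$ to $S(v)$. As it descends the right side, $y$ holds a string $w$ while $x$ moves from $P(w)$ to $w$. A lap thus advances both registers one step along the line. The quantity $h$ stays at $0$ during a successful lap, whereas a rest point needs $h=\frac14$. The cap $2-r$ and the terms containing $\|y\|$ dispose of the known endpoint $0$.

\begin{lemma}[Rest points are ends of lines]\label{lem:eol}
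At every rest point of $F$ on $[0,1]^{2\ell}\times[-2,2]\times[0,2]$:
\begin{enumerate}[label=(\roman*)]
  \item if $r<0$, then $v$ is Boolean and $P(S(v))\neq v$;
  \item if $r\ge0$, then $w$ is Boolean, $w\neq0$ and $S(P(w))\neq w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $X,Y\in[0,1]^\ell$, a rest point has $x=X$ and $y=Y$.

\emph{Step 1: $h=\frac14$.} If $r=2$, then $y=0$, so $g<0$ and $t=0$. But then $h=0$, which forces $r=-2$. Hence $r<2$, and so $h\le\frac14$. This gives $t\le\|y\|+\frac14<2$, and therefore
\begin{equation}\label{eq:g}
  g\le0,\quad\text{with equality if }t>0.
\end{equation}
Since $g>0$ when $r=-2$, we have $-2<r<2$, and so $h=\frac14$. From~\eqref{eq:map} we now read off:
\begin{itemize}
  \item if $r<0$, then $\delta(x)\le\frac14$, the vector $v$ is Boolean, and $y=[v,S(v)]_t$;
  \item if $r\ge0$, then $\delta(y)\le\frac14$, the vector $w$ is Boolean, and $x=[w,P(w)]_t$.
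\end{itemize}
Each remaining case is excluded by deriving $h\le0$.

\emph{Step 2: if $r\ge0$, then $w\neq0$.} Otherwise $\|y\|\le\frac14$, and so $t\le\frac12$. The first term of $g$ is negative if $r<1$, and the second is negative if $r\ge1$. By~\eqref{eq:g}, $t=0$. Then $x=w=0$, so $v=0$, so $y=Y=0$, and $h\le0$.

\emph{Step 3: the clock is on the rectangle.} By Step~2, either $r<0$ or $\|y\|\ge\frac34$. In both cases $3\|y\|-r>0$, so~\eqref{eq:g} applies to the first term of $g$:
\[
  |r|\le1,\qquad t\le1,\qquad\text{and either }|r|=1\text{ or }t\in\{0,1\}.
\]
In particular, the cap $2-r$ in $Y$ has no effect.

\emph{Step 4: proof of (i).} Suppose $r<0$ and $P(S(v))=v$. Then $S(v)\neq0$, for otherwise $v=P(0)=0$ and $S(0)=0$. In a coordinate where $S(v)$ is $1$, the vector $y=[v,S(v)]_t$ is at least $t$, so $t-\|y\|\le0$. If $r=-1$, then $x=v$ is Boolean, and $h\le0$. If $t\in\{0,1\}$, then $y$ is $v$ or $S(v)$, respectively. So $w=y$ and $[w,P(w)]_t=v$, whence $x=v$. Both registers are Boolean, and again $h\le0$.

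\emph{Step 5: proof of (ii).} Suppose $r\ge0$ and $S(P(w))=w$. If $r=1$, then $y=w$. If $t\in\{0,1\}$, then $x$ is $w$ or $P(w)$, respectively. So $v=x$ and $[v,S(v)]_t=w$, whence again $y=w$. In both cases $\delta(x)\le r^+$ and $\delta(y)=0$, while $\|y\|=1\ge t$ by Step~2. Thus $h\le0$.
\end{proof}

\begin{proof}[Second proof of the lower bound in Theorem~\ref{thm:main}]
The map~\eqref{eq:map} has a piecewise-linear circuit of size linear in that of $(S,P)$. Substituting $r=4r'-2$ and $t=2t'$ turns its box into a unit cube and preserves rest points. Let $C$ be the matrix that Lemma~\ref{lem:circuit} builds from this circuit, and let $\sigma$ be any element of $\RatB(\Gamma_C,G)\supseteq\Rat(\Gamma_C,G)$. By Lemma~\ref{lem:imitation}, $\sigma_j$ is stable. Lemma~\ref{lem:circuit} converts it into a rest point, and Lemma~\ref{lem:eol} converts that into a solution of $(S,P)$. All steps take polynomial time.
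\end{proof}

\begin{remark}[Nash equilibrium]
By~\eqref{eq:chain}, the case $n=2$ reproves that computing an exact Nash equilibrium of a bimatrix game is $\PPAD$-hard. It does not give the inverse-polynomial inapproximability proved in \cite{cdt}, because decoding multiplies probabilities by the exponentially large number $B$. Theorem~\ref{thm:main} concerns exact profiles and does not need that stronger result.
\end{remark}

\section{The Empty Network and One-Sided Monitoring}\label{sec:companions}

Two statements accompany the theorem in \cite{ff}. The first shows what happens without an edge. It is derived there from an elimination algorithm for pure profiles, but a best-response cycle is enough.

\begin{proposition}[No link \cite{ff}]
If $E=\emptyset$, a pure profile in $\Rat(\Gamma,G)$ can be found in time polynomial in the size of the normal form.
\end{proposition}

\begin{proof}
For a pure profile $a$, let $b_k(a)$ be the first pure best response of $k$ to $a_{-k}$. Iterating $b=(b_k)_k$ reaches a cycle $Z$ within $\prod_k|A_k|$ steps. Let $\mathcal S$ be the product of the coordinate projections of $Z$. For $a\in\mathcal S$ and any player $k$, we have $a_k=b_k(c)$ for some $c\in Z$, and the point conjecture $(a_k,c_{-k})\in\mathcal S$ justifies $a_k$. So $\mathcal S$ is self-sustaining.
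\end{proof}

The second is the characterization from which \cite{ff} derives hardness. Its proof below is theirs, and we claim no simplification of it.

\begin{proposition}[One-sided link {\cite[Theorem~4.1]{ff}}]
Let $n=2$ and $E=\{(1,2)\}$. Then $\Rat(\Gamma,G)$ and $\RatB(\Gamma,G)$ both equal the set $T$ of profiles $\sigma$ in which $\sigma_2$ is part of a Nash equilibrium and $\sigma_1$ belongs to the set $\BR_1(\sigma_2)$ of best responses to it. For rational inputs, one linear program decides whether $\sigma\in T$ and, if so, completes $\sigma_2$ to an equilibrium.
\end{proposition}

\begin{proof}
At $\sigma\in T$, player~1 may conjecture $\sigma$ itself, and player~2 may conjecture an equilibrium containing $\sigma_2$, which also lies in $T$. Hence $T\subseteq\Rat(\Gamma,G)$. Conversely, let $\sigma$ lie in a set that is self-sustaining under belief conjectures. Player~1 best-responds at every profile of that set. So $\sigma_1\in\BR_1(\sigma_2)$, and the belief of player~2 is carried by $\BR_1(\sigma_2)\times\{\sigma_2\}$. Its mean $(\tau,\sigma_2)$ has $\tau\in\BR_1(\sigma_2)$ by convexity, and $\sigma_2$ is optimal against $\tau$ by linearity. Thus $\sigma\in T$.

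Finally, the condition $\sigma_1\in\BR_1(\sigma_2)$ is checked directly. For fixed $\sigma_2$, the pair $(\tau,\sigma_2)$ is an equilibrium exactly when $\tau\in\BR_1(\sigma_2)$ and every action in $\supp(\sigma_2)$ is optimal against $\tau$. These constraints are linear in $\tau$.
\end{proof}

\section{Conclusion}

The hardness caused by one link needs very little of the solution concept. Lemma~\ref{lem:imitation} uses only that the observed player avoids an action she is sure will not be matched, and that she knows her observer responds optimally to her. The remaining difficulty is that of finding a stable distribution, and two registers and a clock connect this problem to \EOL{}. Our argument is for exact solutions. We leave open whether the map~\eqref{eq:map} also leads to short proofs of the known inapproximability results for equilibria.

\end{document}
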